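# SHARP ADAPTIVE SPLINE ESTIMATION OF A REGRESSION ON ALL SUBINTERVALS AT ONCE

Claude

*Autonomous unpublished manuscript*

**I.** Suppose that an unknown function $f$ on $[0,1]$ is observed on a regular grid:

$$y_i=f(x_i)+\sigma\xi_i,\qquad x_i=(2i-1)/(2n),\quad i=1,\dots,n. \tag{1}$$

The errors $\xi_i$ are independent $N(0,1)$ variables, $\sigma>0$ is fixed, and $n\to\infty$. We identify a function with the vector of its values on the grid. An *interval* is a set $I=\{k+1,\dots,k+m\}$ of $|I|=m$ consecutive indices, and the same letter denotes the segment $[k/n,(k+m)/n]$. We write $\|v\|_I^2=\sum_{i\in I}v_i^2$ and omit the subscript when the sum runs over all coordinates.

For an integer $q\ge1$, let $W_2^q(P,V)$ be the Sobolev class given by $\int_0^1(D^qf)^2\le P$ and $\int_0^1f^2\le V$. Put

$$w(m,P)=\left[\frac{nP\,(m/n)^{2q}}{\pi^{2q}\sigma^2}\right]^{1/(2q+1)},\qquad \Delta(q)=(2q+1)^{1/(2q+1)}\Big(\frac q{q+1}\Big)^{2q/(2q+1)}. \tag{2}$$

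By the work of Pinsker [2] and Nussbaum [3], the minimax value of $\sigma^{-2}\mathbf E_f\|\hat f-f\|^2$ on this class is $(1+o(1))\Delta(q)w(n,P)$. Golubev and Nussbaum [1] constructed a spline estimate that attains this value for all $q$ and $P$ without knowing them, and also without knowing $\sigma$. We call any estimate that attains it for all $q$ and $P$ *adaptive*.

The white noise counterpart of [1] is due to Efromovich and Pinsker [4]. Later work has produced oracle inequalities for ordered smoothers with small remainders [5], [6], exact adaptation on Besov balls defined by wavelet coefficients [7], and second-order terms in Pinsker's bound [8]. These sharp results concern the error accumulated over the whole domain.

One would also like the error on each part of the domain to be as small as the smoothness of $f$ on that part permits. Let $W_2^q(I,P)$ consist of the functions whose restriction to $I$ lies in the Sobolev space and satisfies $\int_I(D^qf)^2\le P$. Nothing is assumed outside $I$. Define the local risk

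$$R(\hat f,I,P)=\sigma^{-2}\sup_{f\in W_2^q(I,P)}\mathbf E_f\|\hat f-f\|_I^2. \tag{3}$$

Pinsker's bound for this risk is $\Delta(q)w(|I|,P)$. Can one estimate attain it for all $I$, $q$ and $P$?

The closest results known to us concern orders of magnitude. Goldenshluger and Nemirovski [9] found one estimate that is optimal on subintervals up to logarithmic factors. Cai and Low [10] determined the adaptive rates on shrinking neighborhoods for Hölder classes. At a single point a logarithmic loss is unavoidable [11], and exact constants for that problem on Sobolev classes were found in [12].

This paper answers the question with exact constants, for model (1) and integer $q$. We construct one estimate whose risk on every interval is asymptotically bounded by an explicit quantity, the larger of Pinsker's bound and the energy of a signal that can escape detection. For fixed $q$ and $P>0$, and for every interval length, no adaptive estimate does better at the worst position of the interval. In particular, Pinsker's bound is attained on all intervals down to a length of order $n^{-1/(2q)}(\log n)^{1+1/(2q)}$, and we find the exact constant in this threshold. If the variation of $f$ is bounded, $\sigma$ need not be known. The case $I=[0,1]$ is the adaptivity property established in [1].

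**II.** We first describe the risk bound. Write $w=w(|I|,P)$ and $\Lambda=\log(n/|I|)$. Let $\phi(h)=-\log(1-h)-h$, and for $0<c\le1$ put

$$\psi(c)=\int_0^1\phi\big(c(1-t^{2q})\big)\,dt,\qquad \Delta(q,c)=(2q+1)\Big[\frac{\psi(c)}{2qc}\Big]^{2q/(2q+1)}. \tag{4}$$

Define

$$U(w,\Lambda)=\inf_{0<c\le1}\Big\{\frac{2\Lambda}{c}+\Delta(q,c)\,w\Big\},\qquad \Psi=\Psi(w,\Lambda)=\max\{\Delta(q)w,\ U(w,\Lambda)\}. \tag{5}$$

The function $\Delta(q,\cdot)$ is positive and continuous on $(0,1]$ and tends to zero at the origin. Fix $c_1$ with $\Delta(q,c_1)\le\Delta(q)/2$. Then

$$2\Lambda\le\Psi\le\Delta(q)w+2\Lambda/c_1,\qquad\text{and}\qquad \Psi=\Delta(q)w\ \text{ if }\ 4\Lambda\le c_1\Delta(q)w. \tag{6}$$

Both constants $\Delta$ come from the identity

$$\inf_{N>0}\{w^{2q+1}N^{-2q}+aN\}=(2q+1)\big(a/(2q)\big)^{2q/(2q+1)}w, \tag{7}$$

in which the optimal $N$ equals $(2q/a)^{1/(2q+1)}w$. The choice $a=\int_0^1(1-t^q)^2dt$ gives $\Delta(q)w$, and $a=\psi(c)/c$ gives $\Delta(q,c)w$.

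The construction uses three slowly growing parameters:

$$Q=\lceil\log\log n\rceil,\qquad B=\exp(Q^2),\qquad M=\lceil B^3\rceil .$$

They are chosen to keep the asymptotic argument simple, and $n$ is always assumed large. Every fixed power of $\log n$ is $B^{o(1)}$, while $B=n^{o(1)}$.

Let $\Pi$ be the space of polynomials of degree at most $Q$. For an interval $J$ and $1\le r\le Q$, define a nonnegative symmetric operator $T$ on $\mathbf R^J$ by

$$\|T^rv\|^2=(|J|/\pi)^{2r}\min_{p\in\Pi}\|\nabla^r(v-p)\|^2. \tag{8}$$

Here $\nabla^rv$ is the vector, possibly empty, of all $r$th differences inside $J$. Thus (8) is the roughness penalty of a discrete spline, taken modulo $\Pi$. For $N\ge1$ put

$$A=\big(1-(T/N)^r\big)_+,\qquad H=\big(1-(T/N)^{2r}\big)_+ . \tag{9}$$

The operator $A$ is Pinsker's filter. The weights in $H$ are those of Ermakov's test [13].

LEMMA 1. *If $F$ is continuous and nonincreasing on $[0,\infty)$ and vanishes on $[1,\infty)$, then*

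$$\operatorname{tr}F(T/N)\le(Q+2)F(0)+N\min\{2,\ 1+2N/|J|\}\int_0^1F(t)\,dt. \tag{10}$$

*If $f\in W_2^q(I,P)$, $J\subset I$, $r=q$, and $u=f-p$ with $p\in\Pi$, then*

$$\|u-Au\|_J^2\le\sigma^2w^{2q+1}N^{-2q},\qquad \|u\|_J^2\le\langle Hu,u\rangle+\sigma^2w^{2q+1}N^{-2q}. \tag{11}$$

The idea of the construction is the following. Smoothing separately on all short intervals would spoil the global risk for very smooth $f$. A local smoother should therefore act only where a test with false alarm probability about $e^{-\Lambda}$ has found something. If the test on $I$ finds nothing, the signal that is missed has energy at most about $\sigma^2U$. Otherwise Pinsker's filter can be used.

The remaining difficulty is to reconcile all overlapping intervals at a cost much smaller than $\log n$. To do this we confine the smoothers to a band that is narrow except near the places of detection. The estimate is built in four steps.

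*Step 1: two samples.* We duplicate the observations by adding noise, as in [16]. Take an auxiliary standard Gaussian vector $\xi'$, let $s^2=\sigma^2+1/Q$, and put

$$y'=y+Q^{-1/2}\xi',\qquad z=y'-\hat s^{\,2}Q^{1/2}\xi'. \tag{12}$$

For the moment $\sigma$ is known and $\hat s=s$. Only Step 4 uses $z$.

*Step 2: a pilot estimate.* Call an interval *regular* if it has the form $\{k2^j+1,\dots,k'2^j\}$ with integers $j,k\ge0$ and $1\le k'-k\le M$. A *test* consists of a regular interval $J$, positive integers $r\le Q$ and $N\le\log^3n$, and a number $c\in\{1/Q,\dots,(Q-1)/Q\}$. A vector $v$ passes the test if its restriction to $J$ satisfies

$$c\langle Hv,v\rangle\le\hat s^{\,2}\tau,\qquad \tau=2\log(n/|J|)-\log\det(1-cH)+Q^3. \tag{13}$$

An interval is *flat* if, for some $p\in\Pi$, the vector $y'-p$ passes all tests on its regular subintervals. Single points are flat.

Divide $\{1,\dots,n\}$ from left to right into *cells*, taking each time the longest flat interval available. On each cell let $\tilde f$ be the polynomial nearest to $y'$ among those that certify flatness. The first and last indices of the cells are called *knots*. The dependence of (13) on the scale follows [14], and fitting as few pieces as a multiscale test allows follows [15].

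*Step 3: candidates.* Let $d_i$ be one plus the distance from the index $i$ to the nearest knot. Consider the band

$$|g_i-\tilde f_i|\le Bd_i^{-1/2}. \tag{14}$$

For a regular $J$, let $J^*$ be the set of indices at distance at most $|J|$ from $J$. For each $r\le Q$ and $N\le\log^3n$, form the vector that equals $Ay'$ on $J$ and, on $J^*\setminus J$, equals a least squares polynomial from $\Pi$ fitted to $y'$ on $J$. Truncate this vector coordinatewise to the band (14). The result is a *candidate* with domain $J^*$. The pilot $\tilde f$ is also a candidate, with domain $\{1,\dots,n\}$.

*Step 4: gluing.* Divide each cell from left to right into *atoms*. Each atom is the longest available interval with $B^2\sum d_i^{-1}\le1$, or a single point if there is no such interval.

Consider all partitions of $\{1,\dots,n\}$ into pieces that are unions of consecutive atoms. Attach to each piece a candidate whose domain contains it, and let $g$ be the resulting vector. The estimate $f^*$ is the vector $g$ that minimizes

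$$\|z-g\|^2+Q^5\cdot(\text{number of pieces}).$$

Ties are broken by a fixed rule. This is a penalized least squares criterion of the kind studied in [17], but the price of a piece is much smaller than $\log n$.

The estimate $f^*$ does not depend on $I$, $q$ or $P$. Expectations below include the auxiliary noise. By Jensen's inequality, the upper bounds also hold for the nonrandomized estimate $\mathbf E(f^*\mid y)$.

THEOREM 1. *For every integer $q\ge1$ and every $P_0$, uniformly over all intervals $I$ and all $P\in[0,P_0]$,*

$$R(f^*,I,P)\le(1+o(1))\,\Psi(w,\Lambda)+O\big((\log\log n)^5\big). \tag{15}$$

If $\sigma$ is unknown, we use the difference estimate of [18] in (12) and (13):

$$\hat s^{\,2}=\frac1{2(n-1)}\sum_{i<n}(y'_{i+1}-y'_i)^2. \tag{16}$$

This calls for a mild condition on $f$ outside $I$.

THEOREM 2. *With the choice* (16), *the bound* (15) *remains true if the supremum in* (3) *is restricted to functions whose total variation on $[0,1]$ is at most $V_0$. The constant $V_0$ is arbitrary and is not used by the estimate.*

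The variation is bounded on each class $W_2^q(P,V)$, so both versions of $f^*$ are adaptive. The next theorem shows that both terms in $\Psi$ are needed.

THEOREM 3. *Fix $q$, $\sigma$ and $P_0$, and let $m\le n$ and $P\le P_0$ depend on $n$. Let $\hat f$ be any sequence of estimates, possibly randomized and depending on all these parameters.*

(a) *If $w(m,P)\to\infty$, then $R(\hat f,I,P)\ge(1-o(1))\Delta(q)w$ for every sequence of intervals with $|I|=m$.*

(b) *If $\Lambda=\log(n/m)\to\infty$ and $\mathbf E_0\|\hat f\|^2\le e^{o(\Lambda)}$, then $R(\hat f,I,P)\ge(1-o(1))\Psi(w,\Lambda)$ for some sequence of intervals with $|I|=m$.*

*In* (a), *and also in* (b) *when $w^{2q+1}/\Lambda\to\infty$, the supremum in* (3) *may be restricted to the functions of $W_2^q(P,V)$ that vanish outside $I$, for any fixed $V>0$.*

To state the threshold for Pinsker's bound, put

$$\kappa_q=\frac{2}{\max_{0<c\le1}c\,[\Delta(q)-\Delta(q,c)]},\qquad \ell_n=\pi\Big(\frac{\sigma^2}{nP}\Big)^{1/(2q)}\Big(\frac{\kappa_q\log n}{2q}\Big)^{1+1/(2q)}. \tag{17}$$

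COROLLARY 1. *Let $q$ and $P>0$ be fixed, let $\sigma$ be known, and let $m=m_n\in[1,n]$ be arbitrary. Then*

$$\max_{|I|=m}R(f^*,I,P)=(1+o(1))\,\Psi(w,\Lambda),$$

*and for every adaptive estimate this maximum is at least $(1-o(1))\Psi(w,\Lambda)$. An adaptive estimate that attains Pinsker's bound $(1+o(1))\Delta(q)w$ on all intervals with $|I|=m$ exists if and only if $\liminf m/(n\ell_n)\ge1$.*

By the last assertion of Theorem 3, the threshold $\ell_n$ is the same when $f$ is known to be smooth on all of $[0,1]$. The local bounds also give adaptation to weights, both in the class and in the loss.

COROLLARY 2. *Fix $q$ and $P,V>0$, and let $\alpha,\beta$ be positive continuous functions on $[0,1]$. Either version of $f^*$ is asymptotically minimax for the loss $\sigma^{-2}\sum_i\beta(x_i)(\hat f_i-f(x_i))^2$ on the class given by $\int\alpha(D^qf)^2\le P$, $\int f^2\le V$. The minimax risk equals*

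$$(1+o(1))\,\Delta(q)\,w(n,P)\Big[\int_0^1\beta^{1+1/(2q)}\alpha^{-1/(2q)}\Big]^{2q/(2q+1)}.$$

**III.** In the proofs of the upper bounds, the constants $C$ and the terms $o(1)$ depend only on $q$, $\sigma$, $P_0$ and $V_0$. We take $n$ so large that $Q\ge\max(q,2)$.

*Proof of Lemma* 1. Let $j=|J|$. For $j\le r$ the bound (10) is trivial. Otherwise compare (8) with the form that uses all $j$ cyclic differences and no minimization. The eigenvalues of the cyclic form are $|(2j/\pi)\sin(\pi k/j)|^{2r}$, $-j/2<k\le j/2$.

The two forms agree on the subspace where the $r$ additional differences vanish and $\nabla^rv\perp\nabla^r\Pi$. This subspace has codimension at most $Q+1$. By the minimax principle, the number $\mathcal N(x)$ of eigenvalues of $T$ in $[0,x]$ satisfies

$$\mathcal N(x)\le Q+2+\frac{2j}{\pi}\arcsin\min\Big\{1,\frac{\pi x}{2j}\Big\}\le Q+2+x\min\{2,\ 1+2x/j\}.$$

Now (10) follows from $\operatorname{tr}F(T/N)=-\int_0^1\mathcal N(Nt)\,dF(t)$.

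A $q$th difference of $f$ equals $n^{-q}$ times an average of $D^qf$ against a B-spline density. The translates of this density along the grid sum to at most $n$. Jensen's inequality gives $\|\nabla^qf\|^2\le n^{1-2q}P$ inside $J$, and hence $\|T^qu\|^2\le\sigma^2w^{2q+1}$. Since $(1-A)^2=1-H\le(T/N)^{2q}$, we obtain (11). ∎

We prove Theorems 1 and 2 together, beginning with some preparations. The vectors $\zeta=(\sigma\xi+Q^{-1/2}\xi')/s$ and $\eta=(Q^{-1/2}\xi-\sigma\xi')/s$ are independent and standard Gaussian, and

$$y'=f+s\zeta,\qquad z=f+e+b\eta,\qquad e=(s-\hat s^{\,2}/s)\zeta,\quad b=\hat s^{\,2}\sigma Q^{1/2}/s. \tag{18}$$

For a given $f$, the cells, atoms and candidates, as well as $e$ and $b$, are functions of $\zeta$ alone.

In Theorem 2, $\hat s$ differs by at most $CV_0n^{-1/2}$ from $s\|\nabla\zeta\|/\sqrt{2(n-1)}$. The latter is a $Cn^{-1/2}$-Lipschitz function of $\zeta$ with second moment $s^2$. By Gaussian concentration, in both theorems

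$$\mathbf P\{\sqrt n\,|\hat s-s|>x\}\le Ce^{-x^2/C},\qquad \mathbf E\|e\|^2\le C. \tag{19}$$

A given index lies in $J^*$ for at most $3M^2(1+\log_2n)$ regular intervals $J$. It is therefore covered by at most $M^3$ tests and by the domains of at most $M^3$ candidates.

Every interval $J$ contains a regular interval $J^\circ$ with $|J\setminus J^\circ|\le4|J|/M$. Indeed, if $|J|\le M$ take $J^\circ=J$. Otherwise take the union of the dyadic blocks of length $2^j$ contained in $J$, where $|J|/M\le2^j<2|J|/M$.

By (10), $\operatorname{tr}H\le Q+2+2N$. Also $-\log\det(1-cH)\le(\log Q)\operatorname{tr}H$, so $1\le\tau\le\log^4n$ for every test. For $0<c<1$ we have

$$\mathbf E\exp\{c\langle H\zeta,\zeta\rangle/2\}=\det(1-cH)^{-1/2}. \tag{20}$$

Let $G$ be the event that $|\hat s-s|\le n^{-1/4}$ and that $\langle H\zeta,\zeta\rangle\le\log^4n$ for all tests. By (19), and by (20) with $c=1/2$, the probability of $G^c$ decreases faster than any power of $n$.

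Finally, (2) gives $w/|I|\le Cn^{-1/3}$. Consequently

$$N^2/|I^\circ|\le o(w)+C\qquad\text{whenever }N\le Cw+1. \tag{21}$$

In the next two lemmas we assume that $f\in W_2^q(I,P)$ and $w\le\log^2n$.

LEMMA 2. *For every interval $J\subset I$ there is a polynomial $p_J\in\Pi$ such that*

$$|J|\max_{i\in J}|f(x_i)-p_J(x_i)|^2\le(\log n)^C(|J|/|I|)^{2q}. \tag{22}$$

*Moreover, every $u=f-p$ with $p\in\Pi$ satisfies*

$$|J|\max_{i\in J}u_i^2\le(\log n)^C\big(1+\|u\|_{J^\circ}^2\big),\qquad \|u\|^2_{J\setminus J^\circ}\le B^{-1}\big(1+\|u\|_{J^\circ}^2\big). \tag{23}$$

*Proof.* A Taylor polynomial of degree $q-1$ approximates $f$ on $J$ within $(|J|/n)^{q-1/2}P^{1/2}$. In view of (2), this gives (22).

Next, every $p\in\Pi$ satisfies $\max_{i\in J}|p(x_i)|\le6Q|J|^{-1/2}\|p\|_J$. For $|J|<8Q^2$ this is trivial. Otherwise let $S$ be the supremum of $|p|$ on the segment $J$. Markov's inequality for polynomials states that $|p'|\le2Q^2Sn/|J|$ there. Hence $|p|\ge S/2$ on a subsegment of relative length $1/(4Q^2)$. This subsegment contains at least $|J|/(8Q^2)$ grid points, and the bound follows.

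Apply it to $p_J-p$ and use (22). We obtain $|J|\max_Ju_i^2\le(\log n)^C(1+\|u\|_J^2)$, and therefore

$$\|u\|^2_{J\setminus J^\circ}\le4M^{-1}(\log n)^C\big(1+\|u\|_{J^\circ}^2+\|u\|^2_{J\setminus J^\circ}\big).$$

Since $M\ge B^3$, both inequalities in (23) follow. ∎

Let $\nu$ denote the number of atoms that meet $I$.

LEMMA 3. (a) $\mathbf E\nu\le M$.

(b) $\mathbf E\|f^*-f\|_I^2\mathbf 1_{G^c}=o(1)$.

(c) *There is a random variable $Z\ge0$ with $\mathbf EZ\le o(\Psi)+CQ^3$ such that, on $G$, some candidate $g$ whose domain contains $I$ satisfies $\|g-f\|_I^2\le\sigma^2\Psi+Z$.*

*Proof.* (a) Say that a test gives a false alarm if $c\langle H\zeta,\zeta\rangle>\tau-1$. By (20), this has probability at most $(|J|/n)e^{(1-Q^3)/2}$. The sum of $|J|/n$ over all tests is at most $M^3$. Thus the number $\nu_0$ of false alarms satisfies $\mathbf E\nu_0\le1$.

Divide $I$ into at most $K=\lceil\sqrt B\rceil$ parts, each of which is a single point or has at most $2|I|/K$ points. By (22), on each part $f$ is within Euclidean distance $\log^{-3}n$ of some $p\in\Pi$. On $G$, any test inside that part without a false alarm satisfies

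$$\big[c\langle H(y'-p),y'-p\rangle\big]^{1/2}\le\log^{-3}n+s\sqrt{\tau-1}\le\hat s\sqrt\tau ,$$

because $\sqrt\tau-\sqrt{\tau-1}\ge1/(2\log^2n)$. Hence a subinterval of a part is flat unless it contains the interval of a false alarm.

Every cell but the last ceases to be flat when the next index is added to it. If the cell meets $I$, the extended cell must therefore cross one of the at most $K+1$ boundaries of the parts or contain a false alarm. Each boundary is crossed by at most one extended cell, and each false alarm lies in at most two. So on $G$ at most $K+2+2\nu_0$ cells meet $I$.

On a cell, $\sum d_i^{-1}\le2(1+\log n)$. On any two neighboring atoms of the cell, $B^2\sum d_i^{-1}>1$. A cell thus has at most $5B^2\log n$ atoms, and

$$\mathbf E\nu\le5(K+4)B^2\log n+n\mathbf P(G^c)\le M.$$

(b) Let $J$ be a nonempty intersection of $I$ with a cell, and put $u=f-\tilde f$. The vector $u+s\zeta$ passes the test on $J^\circ$ with $r=q$, $N=1$, $c=1/Q$. By (11),

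$$\|u\|^2_{J^\circ}\le2Q\hat s^{\,2}\tau+2s^2\langle H\zeta,\zeta\rangle+\sigma^2w^{2q+1}.$$

Now (23) gives

$$|J|\max_{i\in J}u_i^2\le(\log n)^C\big(1+\hat s^{\,2}+\langle H\zeta,\zeta\rangle\big). \tag{24}$$

Since $f^*$ lies in the band (14) and $\langle H\zeta,\zeta\rangle\le\|\zeta\|^2$, we get $\mathbf E\|f^*-f\|_I^4\le n^C$. The Cauchy–Schwarz inequality proves (b).

(c) We distinguish two cases, and $Z$ will be the sum of the remainders obtained in them.

*Suppose that $I$ contains a knot.* Then every intersection $J$ considered in (b) contains an endpoint of its cell, so $d_i\le|J|$ on $J$. On $G$, inequality (24) shows that $f$ lies in the band (14) throughout $I$. Truncation to the band can therefore only decrease errors on $I$.

Take the candidate built on the nonrandom interval $I^\circ$ with $r=q$. Its domain contains $I$. Let $N$ be the least integer exceeding the optimal value in (7) for $a=\int_0^1(1-t^q)^2dt$, and put $X=\|Ay'-f\|^2_{I^\circ}$. By Lemma 1 and (21),

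$$\mathbf EX=\|f-Af\|^2_{I^\circ}+s^2\operatorname{tr}A^2\le(1+o(1))\sigma^2\Delta(q)w+CQ.$$

Moreover,

$$\operatorname{Var}X=4s^2\|A(1-A)f\|^2_{I^\circ}+2s^4\operatorname{tr}A^4\le4s^2\,\mathbf EX,$$

so $\mathbf E|X-\mathbf EX|\le\mathbf EX/Q+CQ$.

The least squares polynomial $\hat p$ on $I^\circ$ satisfies $\mathbf E\|f-\hat p\|^2_{I^\circ}\le(\log n)^C$ by (22). Hence $\mathbf E\|f-\hat p\|^2_{I\setminus I^\circ}=o(1)$ by (23). In this case the remainder

$$(X-\sigma^2\Delta(q)w)_++\|f-\hat p\|^2_{I\setminus I^\circ}$$

has the required properties.

*Suppose that $I$ contains no knot.* Then $I$ lies in one cell, and we take $g=\tilde f$.

We first choose a test. There is $c\in[c_1/2,1]$ with $2\Lambda/c+\Delta(q,c)w\le\Psi$. Indeed, if $4\Lambda\le c_1\Delta(q)w$, take $c=c_1$. Otherwise the value at $c_1$ is less than $4\Lambda/c_1$, so the infimum in (5) is attained in $[c_1/2,1]$. Replace $c$ by the nearest point of the grid used in the tests, which changes the value by a factor $1+o(1)$. Let $N$ be the least integer exceeding the optimal value in (7) for $a=\psi(c)/c$. Then $N\le Cw+1\le\log^3n$ and

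$$w^{2q+1}N^{-2q}+\big(2\Lambda+N\psi(c)\big)/c\le(1+o(1))\Psi+C. \tag{25}$$

With $u=f-\tilde f$, the vector $u+s\zeta$ passes the nonrandom test $(I^\circ,q,N,c)$. On $G$ this gives

$$\langle Hu,u\rangle+2s\langle Hu,\zeta\rangle+s^2\langle H\zeta,\zeta\rangle\le s^2\tau/c+1.$$

The vector $Hu$ lies in the nonrandom space spanned by $Hf$ and $H\Pi$. Let $Y_0$ be the squared norm of the projection of $\zeta$ on this space, so that $\mathbf EY_0\le Q+2$. Since $H^2\le H$,

$$2s|\langle Hu,\zeta\rangle|\le\langle Hu,u\rangle/Q+Qs^2Y_0 .$$

Together with (11), these inequalities yield

$$\begin{aligned}(1-1/Q)\|u\|^2_{I^\circ}\le{}&\sigma^2w^{2q+1}N^{-2q}+s^2(\tau/c-\operatorname{tr}H)\\&+1+s^2|\langle H\zeta,\zeta\rangle-\operatorname{tr}H|+Qs^2Y_0 .\end{aligned} \tag{26}$$

By (10) and (21),

$$\tau/c-\operatorname{tr}H=\frac{2\log(n/|I^\circ|)+\operatorname{tr}\phi(cH)+Q^3}{c}\le\frac{2\Lambda+N\psi(c)}c+o(w)+CQ^3.$$

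Thus, by (25), the first line on the right of (26) is at most $(1+o(1))\sigma^2\Psi+CQ^3$. The second line has expectation at most $C(\operatorname{tr}H)^{1/2}+CQ^2\le o(w)+CQ^2$. The second inequality in (23) extends the bound from $I^\circ$ to $I$. ∎

The last lemma shows that the global minimization in Step 4 is nearly optimal on each interval separately.

LEMMA 4. *On $G$, for every interval $I$ and every candidate $g$ whose domain contains $I$,*

$$\mathbf E\big(\|f^*-f\|_I^2\mid\zeta\big)\le(1+C/Q)\|g-f\|_I^2+CQ^5(1+\nu/M)+CQ\|e\|^2.$$

*Proof.* Fix $\zeta$. Let $L\subset I$ be a union of at most $M$ consecutive atoms, and let $k\le M$ be the number of pieces of $f^*$ that meet $L$. Replace $f^*$ by $g$ on $L$ and leave it unchanged elsewhere. The new vector is allowed in Step 4, and the number of pieces increases by at most $3-k$. Hence

$$\|z-f^*\|_L^2\le\|z-g\|_L^2+(3-k)Q^5.$$

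By (18), this is the same as

$$\|f^*-f\|_L^2\le\|g-f\|_L^2+2\langle e+b\eta,\,f^*-g\rangle_L+(3-k)Q^5.$$

Let $Y$ be the maximum of $\langle\eta,g'-g\rangle_J^2/\|g'-g\|_J^2$, with $0/0=0$. The maximum is taken over all unions $J\subset L$ of consecutive atoms and all candidates $g'$ whose domains contain $J$. Given $\zeta$, it is a maximum of at most $M^5$ squared standard Gaussian variables. Applying $2xy\le x^2/Q+Qy^2$ on each of the $k$ pieces, we find

$$\|f^*-f\|_L^2\le\|g-f\|_L^2+\frac2Q\|f^*-g\|_L^2+Q\|e\|_L^2+3Q^5+M(Qb^2Y-Q^5)_+ .$$

On $G$ we have $b^2\le CQ$. The conditional expectation of the last term is therefore at most $CQ^2M^6\exp(-Q^3/C)=o(1)$. Since $\|f^*-g\|_L^2\le2\|f^*-f\|_L^2+2\|g-f\|_L^2$, it follows that

$$\mathbf E\big(\|f^*-f\|_L^2\mid\zeta\big)\le(1+C/Q)\|g-f\|_L^2+CQ^5+CQ\|e\|_L^2.$$

The interval $I$ consists of at most $1+\nu/M$ such sets $L$ and at most two proper parts of atoms. An atom with a nonempty proper part $J$ has more than one point, so $B^2\sum d_i^{-1}\le1$ on it. Both $f^*$ and $g$ lie in the band, whence $\|f^*-g\|_J\le2$ and

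$$\|f^*-f\|_J^2\le(1+1/Q)\|g-f\|_J^2+4(1+Q).$$

Summing these bounds proves the lemma. ∎

*Proof of Theorems* 1 *and* 2. If $w\le\log^2n$, then (15) follows from Lemmas 3 and 4 and (19).

Let $w>\log^2n$ and fix $f$ in the class. For $J\subset I$ put $w_J=w(|J|,\int_J(D^qf)^2)$. By Hölder's inequality, the sum of $w_J$ over disjoint subintervals of $I$ is at most $w$.

Divide $I$ from left to right into the longest possible intervals $J_1,\dots,J_k$ with $w_{J_j}\le\log^2n$. This can be done because $w_J=o(1)$ for single points. The union $J$ of two neighbors has $w_J>\log^2n$, so $k\le3w/\log^2n$. Apply the case already proved to each $J_j$ and use (6):

$$\sigma^{-2}\mathbf E_f\|f^*-f\|_I^2\le(1+o(1))\Delta(q)\sum_jw_{J_j}+Ck\log n\le(1+o(1))\Delta(q)w.$$

This proves (15) in the remaining case. ∎

The lower bounds combine Pinsker's Gaussian priors with a change of measure of the kind used in [10], [11] and [19].

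*Proof of Theorem* 3. Let $v\ge0$ be continuous on $[0,1]$, and let $N\to\infty$ be integers with $N=O(w)=o(m)$. Take independent centered Gaussian variables $\theta_k$ with variances $v_k=v(k/N)$. With $t\in[0,1]$ the relative coordinate on $I$, put

$$F=\sigma\sqrt{2/m}\,\sum_{k=1}^N\theta_k\cos\pi kt\quad\text{on }I,\qquad F=0\quad\text{elsewhere}.$$

The vectors $\sqrt{2/m}\cos\pi kt$ are orthonormal on the grid points of $I$.

Let $f=\chi F$. Here $\chi(t)$ is smooth, takes values in $[0,1]$, has compact support in $(0,1)$, and equals one on $[\delta,1-\delta]$. Then $\mathbf E\|f-F\|_I^2\le C(\delta+1/m)N$. In Leibniz's formula for $D^qf$, each derivative that falls on $\chi$ replaces a factor of order $N$ by a constant depending on $\delta$. Letting $\delta\to0$ slowly enough, we obtain from the law of large numbers

$$\begin{gathered}\|f-F\|_I^2=o_{\mathbf P}(N),\qquad \|f\|_I^2=\sigma^2N\Big[\int_0^1v+o_{\mathbf P}(1)\Big],\\ \int_0^1(D^qf)^2\le P\,(N/w)^{2q+1}\Big[\int_0^1t^{2q}v+o_{\mathbf P}(1)\Big],\qquad \int_0^1f^2=o_{\mathbf P}(1).\end{gathered} \tag{27}$$

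Thus $f\in W_2^q(P,V)$ with probability tending to one, provided that

$$\limsup\,(N/w)^{2q+1}\int_0^1t^{2q}v<1. \tag{28}$$

Under (28), a lower bound on the loss that holds with probability tending to one survives conditioning of the prior on this class. It therefore bounds the maximal risk from below, up to a factor $1-o(1)$.

If $y$ is an observation of $F$ and $\xi''$ is an independent standard Gaussian vector, then $\chi y+\sigma(1-\chi^2)^{1/2}\xi''$ is an observation of $f$. This transformation preserves the law of pure noise. We may therefore regard $\hat f$ as a randomized estimate based on observations of $F$, with its law at zero unchanged.

(a) The posterior law of $F$ is Gaussian, with variances $\sigma^2v_k/(1+v_k)$ along the cosine vectors. By Anderson's inequality, among balls of a given radius the one centered at the mean has the greatest Gaussian measure. Together with (27), this gives for any estimate

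$$\|\hat f-f\|_I^2\ge\sigma^2N\Big[\int_0^1\frac v{1+v}-o_{\mathbf P}(1)\Big].$$

Take $v=\min(t^{-q}-1,S)$ and $N=\lfloor\lambda w[(q+1)(2q+1)/q]^{1/(2q+1)}\rfloor$, where $0<\lambda<1$. Since $\int_0^1(t^q-t^{2q})dt=q/[(q+1)(2q+1)]$, condition (28) holds. As $S\to\infty$, $\int v/(1+v)$ tends to $q/(q+1)$. Letting also $\lambda\to1$ gives the bound $\Delta(q)w$.

(b) Among $\lfloor n/m\rfloor$ disjoint intervals with $m$ points, choose the interval $I$ with the smallest $\mathbf E_0\|\hat f\|_I^2$. Then

$$\mathbf P_0\{\|\hat f\|_I>1\}\le e^{-(1-o(1))\Lambda}.$$

Consider a law $\mathbf P_1$ of the observations such that, for some $0<\lambda<1$,

$$\Lambda^{-1}\log(d\mathbf P_1/d\mathbf P_0)\to\lambda\quad\text{in }\mathbf P_1\text{-probability}. \tag{29}$$

Then

$$\mathbf P_1\{\|\hat f\|_I>1\}\le e^{(1+\lambda)\Lambda/2}\,\mathbf P_0\{\|\hat f\|_I>1\}+o(1)\to0. \tag{30}$$

Passing to subsequences, we may assume that $w/\Lambda\to\rho\in[0,\infty]$. If $\rho=\infty$, the assertion follows from (6) and (a).

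If $\rho=0$, then $\Psi=(2+o(1))\Lambda$. Take $f$ constant on $I$ and zero elsewhere, with $\|f\|_I^2=2\lambda\sigma^2\Lambda$. Its law satisfies (29). By (30), the risk is at least $(2\lambda-o(1))\Lambda$, and we let $\lambda\to1$. If $w^{2q+1}/\Lambda\to\infty$, use instead a multiple of a fixed smooth bump in the coordinate $t$, with the same norm. For this function $\int(D^qf)^2\le CP\Lambda w^{-2q-1}\le P$ and $\int f^2\to0$.

Finally, let $0<\rho<\infty$. The function $U$ is homogeneous of degree one and Lipschitz in $w$, so $U(w,\Lambda)/\Lambda\to U(\rho,1)$. In view of (a), it remains to prove the lower bound $(1-o(1))\Lambda U(\rho,1)$. By (7),

$$U(\rho,1)=\min_{0<c\le1,\ \gamma>0}\big\{\rho^{2q+1}\gamma^{-2q}+(2+\gamma\psi(c))/c\big\}.$$

The minimum is attained at some $c<1$, because $\psi'(c)\to\infty$ as $c\to1$. At this point put $h=c(1-t^{2q})$ and $v=h/(1-h)=\phi'(h)$. Then

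$$c\psi'(c)=\int_0^1hv=\int_0^1(v-h),\qquad \psi(c)=\int_0^1[\log(1+v)-h]=2qc\int_0^1t^{2q}v,$$

where the last equality is an integration by parts. The stationarity conditions are $2+\gamma\psi(c)=\gamma c\psi'(c)$ and $2q(\rho/\gamma)^{2q+1}=\psi(c)/c$. They give

$$\gamma\int_0^1[v-\log(1+v)]=2,\qquad \gamma^{2q+1}\int_0^1t^{2q}v=\rho^{2q+1},\qquad \gamma\int_0^1v=U(\rho,1). \tag{31}$$

Use this $v$ in the prior, with $N=\lfloor\lambda\gamma\Lambda\rfloor$. The second equality in (31) gives (28).

Let $\mathbf P_1$ be the marginal law of the observations of $F$. Under $\mathbf P_1$, its log-likelihood ratio is distributed as $\frac12\sum_k[v_k\varepsilon_k^2-\log(1+v_k)]$ with independent standard Gaussian $\varepsilon_k$. The first equality in (31) therefore gives (29). By (30), (27) and the third equality,

$$\sigma^{-2}\|\hat f-f\|_I^2\ge\big(\lambda U(\rho,1)-o_{\mathbf P}(1)\big)\Lambda .$$

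Letting $\lambda\to1$ completes the proof. ∎

*Proof of Corollary* 1. An adaptive estimate satisfies $\mathbf E_0\|\hat f\|^2=O(n^{1/(2r+1)})$ for every $r$. Hence $\mathbf E_0\|\hat f\|^2\le n^{o(1)}$.

If $m\le n^{1-1/(4q)}$, then $\Lambda\ge(\log n)/(4q)$ and Theorem 3(b) applies. For larger $m$, the quantity $w$ grows at least like a power of $n$, so $\Psi=\Delta(q)w$ and Theorem 3(a) applies. In both ranges the last term in (15) is $o(\Psi)$. This proves the first two assertions.

By (5) and (17), $U(1,x)\le\Delta(q)$ exactly when $x\le1/\kappa_q$. The function $U(1,\cdot)$ is strictly increasing and, being concave, continuous for $x>0$. Hence $\Psi/(\Delta(q)w)\to1$ if and only if $\liminf w/\Lambda\ge\kappa_q$. The ratio $w/\Lambda$ increases with $m$, and it tends to $\kappa_qx^{2q/(2q+1)}$ when $m/(n\ell_n)\to x\in(0,\infty)$. This gives the last assertion. ∎

*Proof of Corollary* 2. Divide $[0,1]$ into a fixed number $K$ of intervals $I_k$ whose lengths tend to $1/K$. Let $\underline\alpha_k,\overline\alpha_k,\underline\beta_k,\overline\beta_k$ be the extreme values of the weights on $I_k$.

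The variation is bounded on the class. By Theorems 1 and 2 and (6), the risk of $f^*$ at $f$ is at most

$$(1+o(1))\Delta(q)\sum_k\overline\beta_k\,w(|I_k|,P_k)+O(Q^5),$$

where $P_k=\int_{I_k}(D^qf)^2$ and $\sum\underline\alpha_kP_k\le P$.

Conversely, fix positive $P_k$ with $\sum\overline\alpha_kP_k\le P$, and place independent priors from the proof of Theorem 3(a) on the intervals $I_k$. Their sum belongs to the class with probability tending to one. For the problem on $I_k$, the other observations act only as a randomization. Hence the minimax risk is at least $(1-o(1))\Delta(q)\sum_k\underline\beta_k\,w(|I_k|,P_k)$.

Maximize both sums over the $P_k$ by Hölder's inequality and let $K\to\infty$. By uniform continuity of the weights, both give the stated expression. ∎
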